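\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\bs}{\langle s\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Finite-Sample Stability and Sample Size of Laguerre-MPPI\\ for Integrator and Oscillator Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laguerre-MPPI is a variant of Model Predictive Path Integral control (MPPI) that samples the Laguerre coefficients of the input.
For linear plants with quadratic costs, its known stability condition concerns the limit of infinitely many samples.
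This paper gives global, infinite-time conditions for a fixed number $M\ge2$ of samples and a Schur stable warm start.
We treat plants whose non-decaying modes form one chain of integrators or one oscillator with an irrational rotation number.
The signs of at most two explicit indices, when nonzero, decide between bounded moments of all orders and almost sure divergence.
This test involves neither $M$ nor the temperature, and it neither implies nor follows from the infinite-sample condition.
For $m$ jointly controlled identical double integrators with positive indices, we show that mean-square boundedness requires $\sqrt m\,e^{\Theta m}$ samples, up to constant factors as $m\to\infty$, with an explicit exponent $\Theta$.
For the standard design with diagonal weights and long horizons, two or more consecutive Laguerre functions stabilize one double integrator exactly when the first order is odd.
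Their exponent $\Theta$ is asymptotically $5/12$ of that of conventional MPPI.
\end{abstract}

\section{INTRODUCTION}

Model Predictive Path Integral control (MPPI)~\cite{Williams} computes its input as a cost-weighted average of $M$ random input sequences.
Tahori et al.~\cite{Tahori} introduced Laguerre-MPPI, which draws a few Laguerre coefficients in place of the whole sequence and contains conventional MPPI as a special case.
Their closed-loop theorem states that, for a linear plant with a quadratic cost, the input equals a linear feedback $-Kx$ plus an error that vanishes as $M\to\infty$.
The limit system is therefore stable if and only if $\rho(A-BK)<1$.

Two questions remain about the controller that is actually implemented.
The first is whether it is stable for fixed $M$.
Mean-square stability, and a basis selection that guarantees stability, are left as future work in~\cite{Tahori}.
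The finite-sample guarantees for MPPI in~\cite{YoonLTI,YoonNL,Lei,Yan} hold with high probability over a finite time interval, for a sample size that depends on the region and the confidence level.
The exact criteria in~\cite{Tahori,Ito,Yan} are all for $M=\infty$.

The second question is how many samples stability requires.
The sufficient sample sizes in~\cite{YoonLTI,Lei,Yan} come without a converse.
The necessary sample size in~\cite{Tahori} concerns tracking accuracy, and it assumes that the sampling error has zero mean and its asymptotic covariance at every state.

This paper answers the first question for integrator chains and oscillators, and the second for multi-axis double integrators, apart from the boundary cases specified below.
These plant classes include all three plants used in~\cite{Tahori}, and any number of additional stable modes is allowed.
The starting point is that, far from the origin, the weights concentrate on the best sample.
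The update then has bounded mean, and global stability is governed by its direction rather than by the gain $K$.

Our results, for linear plants with quadratic costs, are the following.
\begin{enumerate}
\item For one integrator chain or one oscillator with an irrational rotation number, we give a stability condition valid for every $M\ge2$. It is necessary and sufficient whenever its indices are nonzero. For the double integrator with diagonal weights, it shows that the warm start is decisive and yields a basis selection rule for long horizons (Section~\ref{sec:stab}).
\item For $m$ identical double integrators with positive indices, we locate the stability threshold within an additive constant in $m$. This determines the required $M$ within a constant factor for large $m$. We also compare the long-horizon exponents of Laguerre-MPPI and conventional MPPI (Section~\ref{sec:size}).
\item We show by examples that finite-sample and infinite-sample stability are logically independent (Section~\ref{sec:ex}).
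\end{enumerate}

\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\bs:=1+\|s\|$.
The positive constants $c$ and $C$ may change from line to line.
They, and the constants in $O(\cdot)$, $\lesssim$, and $\asymp$, may depend on the plant, the controller, and the moment order, but not on the state or the time.

\section{PRELIMINARIES: LAGUERRE-MPPI}\label{sec:pre}
This section recalls the controller of~\cite{Tahori} and its infinite-sample limit.

\subsection{Linear-Quadratic Setting and Algorithm}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb{R}^n,\quad u(k)\in\mathbb{R}^m.
\end{equation}
A coefficient $\vartheta\in\mathbb{R}^{md}$ generates the predicted inputs $P(\tau)\vartheta$, $\tau=0,\ldots,T-1$.
With the stage weight $W\succeq0$ and the terminal weight $\Pi\succeq0$, the predicted state cost from the state $x$ is $\vartheta^\top H\vartheta+2(Gx)^\top\vartheta$ plus a term independent of $\vartheta$.
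Here $H\succeq0$ and $G$ are constant matrices.

Fix a temperature $\lambda>0$ and a covariance $\Sigma\succ0$.
At each time the controller draws fresh independent samples $\vartheta_1,\ldots,\vartheta_M$ from $\mathcal{N}(\hat\varpi(k),\Sigma)$ and computes
\begin{gather}
w_i=\exp\Bigl(-\frac{\vartheta_i^\top H\vartheta_i+2(Gx(k))^\top\vartheta_i}{\lambda}-\hat\varpi(k)^\top\Sigma^{-1}\vartheta_i\Bigr),\qquad
\varpi^\dagger(k)=\frac{\sum_iw_i\vartheta_i}{\sum_iw_i},\label{eq:weights}\\
u(k)=P(0)\varpi^\dagger(k),\qquad \hat\varpi(k+1)=R\varpi^\dagger(k).\label{eq:update}
\end{gather}
The matrix $R$ is the warm start, and $R=0$ is called the cold start.
The closed-loop state is $z:=(x,\hat\varpi)$.
The next assumption is in force throughout.

\begin{assumption}\label{ass}
$M\ge2$ and $\rho(R)<1$.
\end{assumption}

Theorems~\ref{thm:stab} and~\ref{thm:size} allow arbitrary matrices $P(\tau)$.
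Laguerre-MPPI selects orders $i_1<\cdots<i_d\le T$ and uses $P(\tau)=I_m\otimes[l_{i_1}(\tau)\ \cdots\ l_{i_d}(\tau)]$.
The Laguerre functions with pole $a\in[0,1)$ are the orthonormal sequences defined by
\begin{equation}\label{eq:lag}
\sum_{\tau\ge0}l_i(\tau)t^\tau=\frac{\sqrt{1-a^2}}{1-at}\Bigl(\frac{t-a}{1-at}\Bigr)^{i-1}.
\end{equation}
Conventional MPPI is the case $a=0$, $d=T$.
By the \emph{standard design} we mean
\begin{equation}\label{eq:std}
\Sigma=\sigma_v^2\Bigl(\sum_{\tau=0}^{T-1}P(\tau)^\top P(\tau)\Bigr)^{-1},\qquad
R=\sigma_v^{-2}\,\Sigma\sum_{\tau=0}^{T-2}P(\tau)^\top P(\tau+1),\qquad\sigma_v>0.
\end{equation}
This $R$ shifts the plan, pads it with zero, and projects it by least squares, following~\cite{Tahori}.
Neither operation increases the norm of the plan.
An eigenvector with an eigenvalue of modulus at least one would thus be an eigenvector of the nilpotent shift with the same eigenvalue, which is impossible.
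Hence $\rho(R)<1$.

\subsection{Infinite-Sample Limit and Stability Notions}
By~\cite[Theorem 4]{Tahori}, at each fixed state the input converges almost surely to $-Kx$ as $M\to\infty$, where
\begin{equation}\label{eq:K}
K=P(0)\Bigl(H+\frac\lambda2\Sigma^{-1}\Bigr)^{-1}G.
\end{equation}
This limit does not depend on $R$.
For finite $M$ the sampling noise persists at the origin (cf.~\cite[Remark 6]{Yan}), so we measure stability by boundedness.

\begin{definition}
The closed loop is \emph{$j$-th moment stable} if $\sup_k\E\|z(k)\|^j<\infty$ for every $z(0)$, and \emph{mean-square stable} if this holds for $j=2$.
It is \emph{divergent} if $\|z(k)\|\to\infty$ almost surely for every $z(0)$.
\end{definition}

We will see that $\hat\varpi(k)$ always has bounded moments.
Divergence therefore implies that $\|x(k)\|\to\infty$ in probability.

\section{STABILITY ANALYSIS}\label{sec:stab}
Section~\ref{sec:modal} rewrites the closed loop for fixed $M$, and Section~\ref{sec:cond} states the stability condition.
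Section~\ref{sec:basis} applies it to the warm start and the basis, and Section~\ref{sec:related} discusses earlier work.

\subsection{Closed-Loop System under Finite Samples}\label{sec:modal}
Write $\vartheta_i=\hat\varpi+\Sigma^{1/2}\xi_i$ with standard Gaussian vectors $\xi_i$, and let $r:=1+\max_i\|\xi_i\|$.
Then $\varpi^\dagger=\hat\varpi+\Sigma^{1/2}\eta$, where $\eta$ is the average of the $\xi_i$ with weights proportional to
\begin{equation}\label{eq:y}
\exp\Bigl(y^\top\xi_i-\frac1\lambda\xi_i^\top\Sigma^{1/2}H\Sigma^{1/2}\xi_i\Bigr),\qquad
y:=-\frac2\lambda\Sigma^{1/2}(Gx+H\hat\varpi)-\Sigma^{-1/2}\hat\varpi.
\end{equation}
In particular $\|\eta\|\le r$, and the law of $r$ does not depend on the state and has all moments.

\begin{remark}\label{rem:easy}
It follows that $z(k+1)=\bigl[\begin{smallmatrix}A&BP(0)\\0&R\end{smallmatrix}\bigr]z(k)+O(r)$.
If $\rho(A)<1$, all moments are bounded.
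If $\rho(A)>1$, the mean of an unstable modal coordinate grows geometrically from a large initial value, so the loop is not mean-square stable.
Both facts are familiar from control with bounded inputs (see, e.g.,~\cite{Ramponi}).
Thus $\rho(A)=1$ is the only case in which the design affects stability.
\end{remark}

Let $\rho(A)=1$, and let $J$ be the real Jordan form of the part of $A$ on the unit circle.
Choose $U$ and $U^\sharp$ with $AU=UJ$, $U^\sharp A=JU^\sharp$, and $U^\sharp U=I$, and define
\begin{equation}\label{eq:DG}
X:=\sum_{j\ge0}J^{-j-1}U^\sharp BP(0)R^j,\qquad D:=JX\Sigma^{1/2},\qquad \Gamma:=\frac2\lambda\Sigma^{1/2}GU.
\end{equation}
Put $\zeta:=U^\sharp x+X\hat\varpi$, and let $s$ collect $\hat\varpi$ and the stable modal coordinates of $x$.
The map $z\mapsto(\zeta,s)$ is linear and invertible.
Since $JX=U^\sharp BP(0)+XR$, the closed loop becomes
\begin{equation}\label{eq:modal}
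\zeta(k+1)=J\zeta(k)+D\eta(k),\qquad s(k+1)=A_ss(k)+D_s\eta(k),\qquad y=-\Gamma\zeta+O(\|s\|),
\end{equation}
with constant matrices $A_s$, $D_s$ and $\rho(A_s)<1$.
Hence $s(k)$ has bounded moments of all orders.

Let $\mu_M$ and $\upsilon_M$ be the mean and the variance of the maximum of $M$ independent $\mathcal{N}(0,1)$ variables.
The mean $\mu_M$ is positive and increasing in $M\ge2$, and $\mu_M^2\le2\ln M$.
The Gaussian Poincar\'e inequality gives $\upsilon_M\le1$.
The classical expansion of the expected maximum~\cite[Sec.~28.6]{Cramer} gives
\begin{equation}\label{eq:mu}
\mu_M^2=2\ln M-\ln\ln M+O(1),\qquad M\to\infty.
\end{equation}

\begin{lemma}\label{lem:best}
Let $\Gamma\zeta\ne0$ and $\hat y:=-\Gamma\zeta/\|\Gamma\zeta\|$. Conditionally on the state,
\begin{equation*}
\E\eta=\mu_M\hat y+O(\bs\|\Gamma\zeta\|^{-3/4}),\qquad
\Cov\,\eta=I-(1-\upsilon_M)\hat y\hat y^\top+O(\bs\|\Gamma\zeta\|^{-3/4}).
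\end{equation*}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:best}.
\end{proof}

\subsection{Stability Indices and Stability Condition}\label{sec:cond}
Let $J_\ell$ be the upper triangular Jordan block of size $\ell$ with eigenvalue $1$, which represents a chain of $\ell$ integrators.
For $J=J_\ell$, let $e^\top$ be the last row of $D$ and $\Gamma_1,\ldots,\Gamma_\ell$ the columns of $\Gamma$.
Define
\begin{equation}\label{eq:ab}
\alpha:=\frac{e^\top\Gamma_1}{\|\Gamma_1\|},\qquad\text{and for }\ell=2,\quad
\beta:=\frac{e^\top\Gamma_2^\perp}{\|\Gamma_1\|},\qquad
\Gamma_2^\perp:=\Gamma_2-\frac{\Gamma_1^\top\Gamma_2}{\|\Gamma_1\|^2}\Gamma_1.
\end{equation}
If $J$ is a $2\times2$ rotation, let $\alpha$ be the average of $\mathbf{u}^\top J^\top D\Gamma\mathbf{u}/\|\Gamma\mathbf{u}\|$ over the unit vectors $\mathbf{u}$.
A quotient with zero denominator is read as zero.
The indices depend on neither $M$ nor $\lambda$.

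\begin{theorem}\label{thm:stab}
Consider \eqref{eq:plant}--\eqref{eq:update} under Assumption~\ref{ass}, with $\rho(A)=1$ and $\alpha\neq0$.
The three statements below are valid.
\begin{enumerate}
\item (Integrator and oscillator) Let $J$ be $J_1$ or a rotation through an irrational multiple of $\pi$.
If $\alpha>0$, the closed loop is $j$-th moment stable for all $j\ge1$.
If $\alpha<0$, it is divergent.
\item (Double integrator) Let $J=J_2$ and $\beta\ne0$.
If $\alpha>0$ and $\beta>0$, the closed loop is $j$-th moment stable for all $j\ge1$.
Otherwise it is divergent.
\item (Longer chains) If $J=J_\ell$ with $\ell\ge3$, the closed loop is divergent.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:stab}.
\end{proof}

Statement 2) can be understood informally as follows.
At a distant position $p$ with velocity $v$, the mean force is close to $-\mu_M(\alpha\,\sgn\,p+\beta v/|p|)$.
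Averaged over one swing, the second term changes the energy at a rate proportional to $-\alpha\beta$ times the logarithm of the energy.
The sampling noise supplies energy only at a bounded rate.
The logarithm eventually dominates, and this is why $M$ does not appear.

\subsection{Warm Start and Basis Selection}\label{sec:basis}
We evaluate the indices for the sampled double integrator with period $t_s>0$ and diagonal weights,
\begin{equation}\label{eq:di}
A=\begin{bmatrix}1&t_s\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}t_s^2/2\\t_s\end{bmatrix},\qquad
\Pi=\mathrm{diag}(\Pi_1,\Pi_2)\succeq W=\mathrm{diag}(W_1,W_2)\succ0.
\end{equation}

\begin{corollary}\label{cor:warm}
Apply conventional MPPI with $\Sigma=\sigma_v^2I$ to \eqref{eq:di}, with any $T\ge2$, $M\ge2$, and $\lambda>0$.
With the warm start \eqref{eq:std}, we have $\alpha,\beta>0$, and all moments are bounded.
With the cold start, the closed loop is divergent.
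\end{corollary}

These two controllers share the limit \eqref{eq:K}.
Thus no condition on the infinite-sample loop can characterize finite-sample stability.

For a Laguerre selection, let $\bar\imath$ be the average of $i_1,\ldots,i_d$, and put
\begin{equation*}
\psi_j:=(-a)^{i_j-j},\qquad S_0:=\sum_{j=1}^d\psi_j,\qquad S_1:=\sum_{j=1}^d\psi_j(i_j-\bar\imath).
\end{equation*}

\begin{corollary}\label{cor:basis}
Apply Laguerre-MPPI with the standard design to \eqref{eq:di}, with fixed $a\in(0,1)$ and $d\ge2$ fixed orders.
There is $T_0$, independent of $M\ge2$ and $\lambda$, such that the two statements below are valid for $T\ge T_0$.
\begin{enumerate}
\item If $S_0S_1\ne0$, the closed loop is mean-square stable if and only if $S_0>0$ and $S_1>0$.
\item If the orders are consecutive, the closed loop is mean-square stable if and only if $i_1$ is odd.
\end{enumerate}
In the stable cases $\alpha,\beta>0$ and all moments are bounded. In the unstable cases the loop is divergent.
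\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Related Works}\label{sec:related}
One line of work studies MPPI in closed loop.
Yoon and Kim~\cite{YoonLTI,YoonNL} treat the update as a perturbation of a stabilizing controller.
Lei et al.~\cite{Lei} prove semiglobal practical recurrence for nonlinear plants.
These results cover plants that ours do not, but they do not decide the infinite-time behavior for a fixed $M$.
Ito et al.~\cite{Ito} and Yan~\cite{Yan} study weights without the last term of the exponent in \eqref{eq:weights}.
There the warm start already changes the infinite-sample loop, and Yan also bounds finite-time exit probabilities.
The effect in Corollary~\ref{cor:warm} is different, since it disappears in the limit.
Pan et al.~\cite{Pan} prove an exponential sample requirement for finding a low-cost rollout of an unstable plant.
Theorem~\ref{thm:size} below concerns closed-loop stability and has matching bounds.

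A second line studies bounded feedback.
Ramponi et al.~\cite{Ramponi} construct bounded policies that keep noisy Lyapunov stable plants mean-square bounded.
Lyapunov functions of energy type for saturated double integrators appear in~\cite{Tyan}.
Fuller~\cite{Fuller} and Sussmann and Yang~\cite{Sussmann} showed that saturated linear feedback cannot globally stabilize three or more integrators.
Statement 3) of Theorem~\ref{thm:stab} carries their mechanism of growing oscillations over to MPPI.

Several tools are also borrowed.
The constant $\mu_M$ is the progress coefficient of the $(1,M)$ evolution strategy~\cite{Beyer}.
The drift criteria are of Lamperti type~\cite{Lamperti} and use a last-exit decomposition~\cite{Meyn}.
Adding correctors to an energy is a standard way to average over fast motion; see~\cite{Hairer}.

\section{SAMPLE SIZE ANALYSIS}\label{sec:size}
In the stable cases of Theorem~\ref{thm:stab}, two samples suffice.
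This section shows that a threshold in $M$ appears when several axes share the samples.

\subsection{Number of Samples Required for Stability}
Take a single-input plant and controller with $\rho(A)=1$ and $J=J_2$.
Its \emph{$m$-axis version} replaces each of $A$, $B$, $W$, $\Pi$, $\Sigma$, $R$, and $P(\tau)$ by its Kronecker product $I_m\otimes(\cdot)$.
The axes interact only through the common weights $w_i$.
In addition to \eqref{eq:ab}, define from the single axis
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\mathrm{tr}(J^{-1}D\Gamma)}{\|\Gamma_1\|},\qquad \sigma:=\|e\|,\qquad
m_M:=\frac{2\mu_M^2\alpha\gamma}{\sigma^2}.
\end{equation}

\begin{theorem}\label{thm:size}
Let Assumption~\ref{ass} hold, and let $\alpha>0$ and $\beta>0$.
The three statements below are valid for the $m$-axis version.
\begin{enumerate}
\item (Sufficiency) If $j\ge1$ and $m<m_M-2j-2$, the closed loop is $j$-th moment stable.
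In particular, $m<m_M-6$ implies mean-square stability.
\item (Necessity) If $m>\max\{m_M,0\}+3$, the closed loop is divergent.
\item (Sample size) Let $\gamma>0$ and $\Theta:=\sigma^2/(4\alpha\gamma)$.
There are $c_*,C_*>0$, depending only on the single axis, such that for all large $m$ the closed loop is
\begin{equation*}
\text{divergent if }M\le c_*\sqrt m\,e^{\Theta m},\qquad
\text{mean-square stable if }M\ge C_*\sqrt m\,e^{\Theta m}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:size}.
\end{proof}

\begin{remark}
The number $m_M$ balances the energy $m\sigma^2/2$ injected per step by sampling against the energy $\mu_M^2\alpha\gamma$ dissipated per step on a large circular orbit.
The infinite-sample loop decouples, so its stability does not depend on $m$.
No assumption on the sampling error is used here.
The zero-mean assumption in~\cite{Tahori} cannot hold at all states when $K\ne0$, because $\E u$ is bounded in $x$ for fixed $\hat\varpi$.
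\end{remark}

\subsection{Basis Selection and the Exponent}
The exponent $\Theta$ gives a finite-sample counterpart of the comparison of effective sample sizes in~\cite{Tahori}.

\begin{corollary}\label{cor:exp}
Consider \eqref{eq:di} with the standard design.
In both cases below, $\gamma>0$ for large $T$.
\begin{enumerate}
\item For conventional MPPI, $T\Theta\to9/10$ as $T\to\infty$.
\item For Laguerre-MPPI with fixed $a\in(0,1)$ and $d\ge2$ fixed orders such that $S_0>0$,
\begin{equation*}
\lim_{T\to\infty}T\Theta=\frac38\cdot\frac{d\sum_j\psi_j^2}{S_0^2}\ge\frac38.
\end{equation*}
Equality holds exactly for consecutive orders with $i_1$ odd.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:cor}.
\end{proof}

For consecutive orders with $i_1$ odd, the logarithm of the required sample size is therefore $5/12$ of that of conventional MPPI, in the limit $m\to\infty$ followed by $T\to\infty$.

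\section{NUMERICAL EXAMPLES}\label{sec:ex}
The values in this section are evaluations of the closed forms in Appendix~\ref{app:cor}, not simulations.

\subsection{Independence of the Two Stability Conditions}
Take \eqref{eq:di} with $t_s=1$, $W=\Pi=I$, and conventional MPPI with $T=2$, $\lambda=2$, $\Sigma=I$.
Then $K=[58\ \ 142]/149$.
The matrix $A-BK$ has trace $127/149$ and determinant $36/149$, so it is Schur stable.
Nevertheless, the cold-started loop is divergent for every $M\ge2$ by Corollary~\ref{cor:warm}.

For the same plant and weights, take the standard design with the orders $\{2,4,5\}$ and $a\in(1/2,1)$.
Then $S_0=2a^2-a>0$ and $S_1=5(a+a^2)/3>0$, so all moments are bounded for large $T$ and every $M\ge2$ and $\lambda$.
On the other hand, $\lambda K/2\to P(0)\Sigma G$ as $\lambda\to\infty$.
By \eqref{eq:Gexp}, for large $T$ the first entry of this limit has the sign of $\sum_j(-a)^{i_j-1}=-a-a^3+a^4<0$.
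The first entry of $K$ equals $\det(I-A+BK)$.
Hence $A-BK$ has a real eigenvalue larger than one when $\lambda$ is large.

\subsection{Number of Axes and Number of Samples}
Consider the mobile robot of~\cite[Sec.~VI-A]{Tahori} without obstacles, under conventional MPPI with the standard design.
Each axis has $t_s=0.1$, $T=10$, $W=\mathrm{diag}(10,3)$, and $\Pi=\mathrm{diag}(25,3)$.
Formula \eqref{eq:Thetaconv} gives
\begin{equation*}
\Theta=\frac{10\cdot1133012.5}{4\cdot2675\cdot31525}\approx0.0336,\qquad m_M\approx14.89\,\mu_M^2.
\end{equation*}
Since $\mu_3^2=9/(4\pi)$, we have $m_3>10$, and three samples make the planar robot mean-square stable.
For $M=30$, we have $\mu_M\approx2.043$ and $m_M\approx62.1$.
The loop is then mean-square stable for up to $56$ axes and divergent for $66$ or more.

\section{CONCLUSIONS}
For a fixed number of samples, we characterized the stability of Laguerre-MPPI on one integrator chain or one oscillator with an irrational rotation number, provided the indices are nonzero.
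For identical double integrators with positive indices, we determined the required number of samples up to a constant factor as the number of axes grows.
For the standard design with diagonal weights, the indices also give a long-horizon rule for selecting the basis.

Vanishing indices, other combinations of modes on the unit circle, and the exact threshold within $m_M-6\le m\le m_M+3$ remain open.
The theorems do not estimate the size of the bounded moments or the time at which divergence becomes visible.
That time may be far longer than a practical simulation.

\appendices

\section{Proof of Lemma~\ref{lem:best}}\label{app:best}
\begin{proof}
Let $\xi_*$ be the sample that maximizes $\hat y^\top\xi_i$.
The components of the samples along $\hat y$ are independent of their orthogonal components.
Hence $\E\xi_*=\mu_M\hat y$ and $\Cov\,\xi_*=I-(1-\upsilon_M)\hat y\hat y^\top$.

Put $t_i:=\|\Gamma\zeta\|\,\hat y^\top(\xi_*-\xi_i)$.
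By \eqref{eq:y} and \eqref{eq:modal}, the normalized weight of any other sample is at most $\min\{1,\exp(b-t_i)\}$ with $b=C\bs r^2$.
For $t>1+b$ we have $\exp(b-t)\le1/(1+t-b)\le(1+b)/t$.
So this weight is at most $((1+b)/t_i)^{3/4}$, and
\begin{equation*}
\|\eta-\xi_*\|\lesssim\bs\|\Gamma\zeta\|^{-3/4}r^3\sum_{i\ne j}|\hat y^\top(\xi_i-\xi_j)|^{-3/4}.
\end{equation*}
Each summand has a finite moment of order $7/6$ that does not depend on $\hat y$.
H\"older's inequality gives $\E[r\|\eta-\xi_*\|]\lesssim\bs\|\Gamma\zeta\|^{-3/4}$.
Since $\|\eta\|,\|\xi_*\|\le r$, the means and the covariances of $\eta$ and $\xi_*$ differ by at most this order.
\end{proof}

\section{Drift Criteria}\label{app:drift}
From now on, a subscript $+$ denotes the value after one step, and $\Delta V:=V_+-V$.
One-step expectations are conditional on the current state.
In Appendices~\ref{app:drift}--\ref{app:size}, $o(\cdot)$ refers to $\|\zeta\|\to\infty$, uniformly in $s$.
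The pair $(J,D)$ is controllable in all cases of Theorems~\ref{thm:stab} and~\ref{thm:size}, because $\alpha\ne0$ gives $e\ne0$ for a chain and $D\ne0$ for a rotation.

\begin{lemma}\label{lem:escape}
Let $(J,D)$ be controllable, and let $h(z)$ be the probability that $\|z(k)\|\to\infty$ when $z(0)=z$.
If $h\ge1/2$ near some point $(\zeta,s)=(\zeta^*,0)$, the closed loop is divergent.
\end{lemma}
\begin{proof}
Fix a bounded set of initial states and a large $k$.
By controllability, some deterministic sequence $\bar\eta(0),\ldots,\bar\eta(k-1)$ steers $\zeta$ to $\zeta^*$ at time $k$, vanishes after $\dim\zeta$ steps, and has size polynomial in $k$.
The resulting $s(k)$ tends to zero as $k\to\infty$, uniformly over the bounded set.
Fix $k$ large.
If all samples at each time $i<k$ lie in a small ball around $\bar\eta(i)$, then so does their convex combination $\eta(i)$ (the same observation appears in~\cite[Remark 6]{Yan}).
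This event has probability bounded away from zero.
Hence $h$ has a positive infimum on every bounded set.

By L\'evy's zero--one law, $h(z(k))\to0$ almost surely on the event that $\|z(k)\|\not\to\infty$.
On that event $z(k)$ visits some bounded set infinitely often.
The event therefore has probability zero.
\end{proof}

Call a continuous function $V(\zeta)$ \emph{admissible} if $\inf V>0$, $V\to\infty$ as $\|\zeta\|\to\infty$, and $|\Delta V|\lesssim r^CV^{3/4}$.
Then both $V_+/V$ and $V/V_+$ are $O(r^C)$, since either $|\Delta V|\le V/2$ or $V\lesssim r^C$.
For $q\ne0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Dr_qV:=\frac{\E V_+^q-V^q}{qV^{q-1}}=\E\Delta V+\frac{q-1}{2V}\E(\Delta V)^2+O\Bigl(\frac{\E[r^C|\Delta V|^3]}{V^2}\Bigr).
\end{equation}
We say that $V$ satisfies $(\mathrm{D}_q)$ if
\begin{equation*}
\sgn(q)\,\Dr_qV\le-c+CV^{-1/8}\bs^2\qquad\text{for all $s$ and all large $\|\zeta\|$.}
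\end{equation*}

\begin{lemma}\label{lem:drift}
Let $V$ be admissible.
\begin{enumerate}
\item If $j\ge1$, $\|\zeta\|\lesssim V$, and $(\mathrm{D}_q)$ holds for $q=j,j+1,j+2$, the closed loop is $j$-th moment stable.
\item If $(J,D)$ is controllable and $(\mathrm{D}_q)$ holds for some $q<0$, the closed loop is divergent.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q(s)\asymp\|s\|^2$ be a quadratic Lyapunov function for $A_s$.
Then $\E Q_+\le(1-c)Q+C$ and $\E[r^CQ_+]\lesssim1+Q$.
Put $F_q:=V^q+V^{q-17/16}Q$.
For each fixed real $t$ we have $V_+^t=V^t(1+O(r^CV^{-1/4}))$.
Thus $(\mathrm{D}_q)$ gives, on $\{V\ge V_0\}$ with $V_0$ large,
\begin{align}
\E\Delta F_q&\le V^{q-1}\bigl[-c+CV^{-1/8}(1+Q)+V^{-1/16}(C-cQ)\bigr]\notag\\
&\le-cV^{q-1}(1+V^{-1/16}Q)\le-cF_{q-1}.\label{eq:Fq}
\end{align}
Let $\tau_0$ be the first time at which $V<V_0$.

\textit{1)}
Put $f_q(k):=\E[F_q(z(k));\tau_0>k]$.
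By \eqref{eq:Fq}, $f_q(k+1)\le f_q(k)-cf_{q-1}(k)$ for $q=j,j+1,j+2$.
These three sequences are nonincreasing, so summation gives $ckf_{j+1}(k)\le f_{j+2}(0)$ and $ckf_j(2k)\le f_{j+1}(k)$.
Hence $f_j(k)\lesssim F_{j+2}(z(0))/(1+k)^2$, uniformly in $z(0)$.
Decomposing according to the last time $i\le k$ at which $V<V_0$, we obtain
\begin{equation*}
\E V(\zeta(k))^j\le V_0^j+CF_{j+2}(z(0))+C\sum_{i<k}\frac{\E[F_{j+2}(z(i+1));V(\zeta(i))<V_0]}{(k-i)^2}.
\end{equation*}
The numerators are bounded, because $V_+\lesssim r^CV$ and $s$ has bounded moments.
The claim follows from $\|z\|\lesssim V+\|s\|$.

\textit{2)}
The process $F_q$ stopped at $\tau_0$ is a nonnegative supermartingale, and $F_q\ge V_0^q$ at time $\tau_0$.
Hence $\Pr(\tau_0<\infty)\le F_q(z(0))/V_0^q$.
This is at most $1/2$ near $(\zeta^*,0)$ when $\|\zeta^*\|$ is large.
By \eqref{eq:Fq}, $\sum_{k<\tau_0}V(\zeta(k))^{q-1}$ has finite mean, so $V\to\infty$ almost surely on $\{\tau_0=\infty\}$.
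Lemma~\ref{lem:escape} now applies.
\end{proof}

\section{Energy Estimates for Double Integrators}\label{app:energy}
Consider $m\ge1$ axes with $J=J_2$, $\alpha>0$, and $\beta\ne0$.
Write $\bar\alpha:=\mu_M\alpha$, $\bar\beta:=\mu_M\beta$, and $\bar\gamma:=\mu_M\gamma$.

\textit{Coordinates.}
Replacing $U$ by $U\bigl[\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\bigr]$ adds $t\Gamma_1$ to $\Gamma_2$ and leaves $e$, $\alpha$, $\beta$, and $\gamma$ unchanged.
We may thus assume $\Gamma_1\perp\Gamma_2$.
Since $\beta\ne0$, $\kappa:=\|\Gamma_2\|/\|\Gamma_1\|$ is positive.
Write $\zeta=(p,v)$ with $p,v\in\mathbb{R}^m$, and define
\begin{gather*}
\nu:=(1+\kappa^2\|v\|^2)^{1/2},\qquad N:=(\|p\|^2+\nu^2)^{1/2},\qquad \En:=\tfrac12\|v\|^2+\bar\alpha N,\\
g:=\frac{p^\top v}{N},\qquad\chi:=\frac{\|v\|^2}{N},\qquad\omega:=\chi-\frac{g^2}{N}\in[0,\chi],\qquad
\err:=\En^{-1/8}(\chi+\bs^2).
\end{gather*}
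Then $\chi\lesssim\nu\lesssim\En^{1/2}\lesssim N\lesssim\En$.
We also have $\nu/N\lesssim N^{-1/2}(1+\chi)$ and $\|v\|\bs N^{-3/4}\le N^{-1/4}(\chi+\bs^2)$.
Hence $\nu/N$ and $\nu\bs N^{-3/4}$ are both $O(\err)$.

One step consists of a \emph{flight} $(p,v)\mapsto(p+v,v)$ followed by a \emph{kick} $(\delta p,\delta v)=O(r)$.
Put $f:=(\alpha p+\beta v)/N$.
For large $\|\zeta\|$, Lemma~\ref{lem:best} gives, each up to an error $O(\bs N^{-3/4})$,
\begin{equation}\label{eq:kick}
\E\,\delta v=-\mu_Mf,\qquad \E\,\delta p=-\frac{\alpha'p+\beta'v}{N},\qquad
\Cov\,\delta v=\sigma^2I_m-(1-\upsilon_M)ff^\top.
\end{equation}
Here $\alpha'$ and $\beta'$ are constants, and \eqref{eq:gamma} gives $\bar\gamma=\alpha'-\bar\alpha+\bar\beta$.

\textit{Increments.}
Let a subscript $t\in[0,1]$ denote evaluation at $(p+tv,v)$.
Since $|N_t-N|\le\|v\|\le\min\{N,N_t\}/\kappa$, we have $N_t\asymp N$.
Differentiation in $t$ gives
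\begin{equation}\label{eq:flight}
\dot N_t=g_t,\qquad\dot g_t=\omega_t=\omega N^3/N_t^3=\omega\bigl(1+O(\nu/N)\bigr),
\end{equation}
because $N_t^3\omega_t=N_t^2\|v\|^2-((p+tv)^\top v)^2$ does not depend on $t$.

The vectors $p/N$ and $v/N$ change by $O(\|v\|/N)$ in the flight and by $O(r/N)$ in the kick.
The kick therefore changes $N$ by $p^\top\delta p/N+O(r^2\nu/N)$, and it changes $g$ by $p^\top\delta v/N+O(r^2\nu/N)$.
With \eqref{eq:kick} and \eqref{eq:flight}, this yields
\begin{align}
\E\Delta(\tfrac12\|v\|^2)&=-\bar\alpha g-\bar\beta\chi+\tfrac12\bigl(\bar\alpha^2+m\sigma^2-(1-\upsilon_M)\alpha^2\bigr)+O(\err),\notag\\
\E\Delta N&=g+\tfrac12\omega-\alpha'+O(\omega\nu/N+\err),\notag\\
\E\Delta g&=\int_0^1\omega_t\,dt-\bar\alpha+O(\err).\label{eq:dg}
\end{align}
The first two lines give
\begin{equation}\label{eq:dE}
\E\Delta\En=b_0-\bar\beta\chi+\tfrac12\bar\alpha\omega+O(\omega\nu/N+\err),\qquad
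b_0:=\tfrac12\bigl(\bar\alpha^2+m\sigma^2-(1-\upsilon_M)\alpha^2\bigr)-\bar\alpha\alpha'.
\end{equation}
The functions $N$ and $g$ have bounded gradients, so we also have the pathwise bounds
\begin{equation}\label{eq:path}
\Delta g=O(\chi+r),\qquad\Delta\En=v^\top\delta v+\bar\alpha g+O(\chi+r^2)=O(r^2\En^{1/2}).
\end{equation}

\begin{lemma}\label{lem:energy}
Fix $b\in\mathbb{R}$, $\epsilon>0$, and a sign $\pm$.
There is an admissible $V$ with $V/\En\to1$ such that, for each $q\ne0$ and all large $\|\zeta\|$,
\begin{equation*}
\pm\Dr_qV\le\pm\bigl(b_0-b\bar\alpha-\bar\beta\chi+(b+\tfrac12\bar\alpha)\omega\bigr)+|q-1|\sigma^2+\epsilon(1+\chi)-\frac{\omega\nu}{\epsilon N}+CV^{-1/8}\bs^2.
\end{equation*}
\end{lemma}
\begin{proof}
\textit{Step 1: A corrector.}
For $\delta\in(0,1)$ let $h_1:=g(\nu/N)^\delta$.
Its derivative along the flight is $(\nu/N_t)^\delta(\omega_t-\delta g_t^2/N_t)$.
Its gradient is $O((\nu/N)^\delta)$, and the kick multiplies $\nu/N$ by at most $Cr^2$.
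Thus $|\Delta h_1|\lesssim\chi+r$, and
\begin{equation*}
\E\Delta h_1\ge c\,\omega\nu/N-C\delta\chi-C(\nu/N)^\delta
\end{equation*}
with $c$ and $C$ independent of $\delta$.
The last term is $O(N^{-\delta/2}(1+\chi))=o(1+\chi)$.

\textit{Step 2: First moment.}
Let $V:=\En+bg\mp b'h_1+\mathrm{const}$, with the constant chosen so that $V\ge1$.
Since $|g|,|h_1|\lesssim\En^{1/2}$, we have $V/\En\to1$.
Choose $b'$ large and then $\delta$ small.
By \eqref{eq:flight}--\eqref{eq:dE} and Step 1,
\begin{equation*}
\pm\E\Delta V\le\pm\bigl(b_0-b\bar\alpha-\bar\beta\chi+(b+\tfrac12\bar\alpha)\omega\bigr)+\frac\epsilon2\chi-\frac{\omega\nu}{\epsilon N}+o(1+\chi)+O(\err).
\end{equation*}

\textit{Step 3: Higher moments.}
By \eqref{eq:path}, $|\Delta V|\lesssim r^2V^{1/2}$.
So $V$ is admissible, and the remainder in \eqref{eq:taylor} is $o(1)$.
The quantity $v^\top\E\,\delta v+\bar\alpha g$ is both $O(\nu)$ and $O(\chi+\bs^2)$.
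Hence
\begin{equation*}
\Delta V=v^\top(\delta v-\E\,\delta v)+O\bigl(r^2\min\{\nu,\chi+\bs^2\}\bigr).
\end{equation*}
Using \eqref{eq:kick}, $\upsilon_M\le1$, and $\|v\|^2\le2\En$, we obtain $\E(\Delta V)^2/(2V)\le\sigma^2+o(1)+O(\err)$.
Insert these bounds into \eqref{eq:taylor} and use $\err\le o(1)\chi+CV^{-1/8}\bs^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
\begin{proof}
\textit{1)}
Let $\pm$ be the sign of $\alpha$, and let $\mathbf{u}:=\zeta/\|\zeta\|$.
Suppose first that $J$ is a rotation.
The function $f_1(\mathbf{u}):=\pm\mathbf{u}^\top J^\top D\Gamma\mathbf{u}/\|\Gamma\mathbf{u}\|$ is bounded and has mean $|\alpha|$.
It is continuous except at the unit vectors in $\ker\Gamma$, of which there are at most two.
Take sufficiently short arcs around these vectors.
By uniform approximation, there is a trigonometric polynomial $f_0$ with mean $\bar f_0>0$ such that $f_0\le f_1$ off the arcs and $\mu_Mf_0\le-\|D\|\E r$ on them.
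Using Lemma~\ref{lem:best} off the arcs and $\|\eta\|\le r$ on them, we get
\begin{equation*}
\pm\mathbf{u}^\top J^\top D\,\E\eta\le-\mu_Mf_0(\mathbf{u})+C\bs\|\zeta\|^{-3/4}.
\end{equation*}
The rotation number is irrational, so a trigonometric polynomial $\Phi$ solves $\Phi(J\mathbf{u})-\Phi(\mathbf{u})=f_0(\mathbf{u})-\bar f_0$.
For $J=J_1$, both relations hold with $f_0=\bar f_0=|\alpha|$ and $\Phi=0$.

Let $V:=\|\zeta\|^2\pm2\mu_M\|\zeta\|\Phi(\mathbf{u})+\mathrm{const}\ge1$.
The middle term is Lipschitz in $\zeta$.
Hence $|\Delta V|\lesssim r^2V^{1/2}$, and
\begin{equation*}
\pm\E\Delta V\le-2\mu_M\bar f_0\|\zeta\|+C\bs\|\zeta\|^{1/4}+C\le-\mu_M\bar f_0\|\zeta\|+C\bs^2\|\zeta\|^{-1/2}+C.
\end{equation*}
The other terms of \eqref{eq:taylor} are bounded.
Thus $(\mathrm{D}_q)$ holds for every $q$ with the sign of $\alpha$, and Lemma~\ref{lem:drift} applies.

\textit{2) for $\alpha>0$.}
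Apply Lemma~\ref{lem:energy} with $m=1$ and with $\pm$ the sign of $\beta$.
Let $q$ range over $\{j,j+1,j+2\}$ if $\beta>0$, and let $q=-1$ if $\beta<0$.
Choose $b$ such that $\pm(b_0-b\bar\alpha)+|q-1|\sigma^2\le-2$ for these $q$, and put $\tilde b:=|b+\bar\alpha/2|$.
For $m=1$ we have $\omega=\chi\nu^2/N^2$.
Distinguishing whether $\nu/N\ge\epsilon\tilde b$ or not, we obtain
\begin{equation*}
\tilde b\,\omega\le\frac{\omega\nu}{\epsilon N}+\epsilon^2\tilde b^3\chi.
\end{equation*}
Take $\epsilon\le1$ with $\epsilon+\epsilon^2\tilde b^3\le|\bar\beta|$.
Then $\pm\Dr_qV\le-1+CV^{-1/8}\bs^2$, and Lemma~\ref{lem:drift} applies.

\textit{2) for $\alpha<0$, and 3).}
Here either $\ell\ge2$ and $\alpha<0$, or $\ell\ge3$ and $\alpha>0$.
We show that a deterministic limit system expands, and then transfer this to the closed loop.
Let $\bar\alpha:=\mu_M\alpha$.
Let $\mathcal{K}$ be the set of nonzero $\zeta\in\mathbb{R}^\ell$ whose entries are all nonnegative or all nonpositive.
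For $\zeta\ne0$, let $\Lambda(\zeta)$ be the unique $t>0$ with
\begin{equation}\label{eq:gauge}
\sum_{j=1}^\ell|\zeta_j|\frac{t^{j-1}}{(j-1)!}=|\bar\alpha|\frac{t^\ell}{\ell!}.
\end{equation}
The function $\Lambda$ is continuous and satisfies $\Lambda(\zeta)\ge\ell|\zeta_\ell|/|\bar\alpha|$.
It is multiplied by $t$ under the scaling $\zeta_j\mapsto t^{\ell-j+1}\zeta_j$.

\textit{Step 1: The limit system.}
Suppose $w^{(\ell-1)}$ is Lipschitz with constant $\|e\|\E r$, and $w^{(\ell)}=-\bar\alpha\,\sgn\,w$ wherever $w\ne0$.
Let $\mathbf{w}:=(w,\dot w,\ldots,w^{(\ell-1)})$ start at $\zeta\in\mathcal{K}$ with $\Lambda(\zeta)=1$.
By symmetry, assume $\zeta\ge0$.
Taylor's formula shows that $w>0$ just after time $0$.
As long as $w$ stays positive,
\begin{equation*}
w(\tau)=\sum_{j=1}^\ell\zeta_j\frac{\tau^{j-1}}{(j-1)!}-\bar\alpha\frac{\tau^\ell}{\ell!},
\end{equation*}
so by \eqref{eq:gauge} this formula holds on $[0,1]$.

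If $\alpha<0$, all entries of $\mathbf{w}(1)$ are at least $|\bar\alpha|/\ell!$, and $w^{(\ell-1)}(1)\ge|\bar\alpha|$.
If $\alpha>0$, then $w(1)=0$, and \eqref{eq:gauge} gives, for $1\le i\le\ell-1$,
\begin{equation*}
w^{(i)}(1)\le\frac{\bar\alpha}{\ell!}\Bigl(\frac{(\ell-1)!}{(\ell-1-i)!}-\frac{\ell!}{(\ell-i)!}\Bigr)<0.
\end{equation*}
In particular $|w^{(\ell-1)}(1)|\ge\bar\alpha(\ell-1)/\ell$.
In both cases $\ell|w^{(\ell-1)}(1)|/|\bar\alpha|\ge2$.
Hence there is a fixed $\tau_1$ slightly larger than $1$ with the following properties: $\mathbf{w}$ does not vanish on $[0,\tau_1]$, $\mathbf{w}(\tau_1)$ is interior to $\mathcal{K}$, and $\Lambda(\mathbf{w}(\tau_1))>3/2$.

\textit{Step 2: One stage of the closed loop.}
Start from $\zeta\in\mathcal{K}$ with $t:=\Lambda(\zeta)$ large and $\|s\|\le t^{1/2}$, and run $\lfloor\tau_1t\rfloor$ steps.
Call the stage good if, throughout it, $r\le t^{1/3}$ and the partial sums of the martingale differences $e^\top(\eta(k)-\E[\eta(k)\mid z(k)])$ are at most $t^{2/3}$ in absolute value.
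By Doob's inequality and the Gaussian tail of $r$, the stage is good with probability $1-O(t^{-1/3})$.
In a good stage, $\|s\|\lesssim t^{1/2}$ throughout and $\|s\|\le t^{1/2}$ at the end.

We claim that, for large $t$, every good stage keeps $\|\zeta\|\ge t^{1/2}$ and ends in $\mathcal{K}$ with $\Lambda\ge3t/2$.
Otherwise, take good stages violating the claim with $t\to\infty$, and consider the scaled paths $\tau\mapsto\zeta_j(\lfloor\tau t\rfloor)/t^{\ell-j+1}$.
For $j<\ell$, the terms $D\eta$ contribute $O(t^{4/3}/t^2)$ in total.
For $j=\ell$, the martingale part vanishes, and the conditional means are bounded by $\|e\|\E r$.
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a path $\mathbf{w}=(w,\ldots,w^{(\ell-1)})$ with the Lipschitz bound of Step 1.
On compact intervals where $w\ne0$, we have $\|\Gamma\zeta\|\asymp t^\ell$ and $\hat y\to-\sgn(w)\Gamma_1/\|\Gamma_1\|$.
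There Lemma~\ref{lem:best} gives $w^{(\ell)}=-\bar\alpha\,\sgn\,w$.
Step 1 then implies the claim along the subsequence, which is a contradiction.

\textit{Step 3: Iteration.}
A good stage ends in a state from which Step 2 applies again.
All stages are good with probability at least $1-C\sum_{i\ge0}((3/2)^it)^{-1/3}$, which exceeds $1/2$ for large $t$.
In that case $\|\zeta(k)\|\to\infty$.
Lemma~\ref{lem:escape}, with $\zeta^*$ a distant interior point of $\mathcal{K}$, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}
\begin{proof}
We use the notation of Appendix~\ref{app:energy}.

\textit{1)}
Apply Lemma~\ref{lem:energy} with the sign $+$, $0<\epsilon<\bar\beta$, and $b=\bar\beta-\bar\alpha/2-\epsilon$.
Since $\omega\le\chi$, we have $-\bar\beta\chi+(b+\bar\alpha/2)\omega\le-\epsilon\chi$.
Moreover, $b_0-b\bar\alpha\le m\sigma^2/2-\bar\alpha\bar\gamma+\bar\alpha\epsilon$.
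For $q\ge1$ it follows that
\begin{equation*}
\Dr_qV\le\frac{\sigma^2}{2}(m+2q-2-m_M)+(1+\bar\alpha)\epsilon+CV^{-1/8}\bs^2.
\end{equation*}
For small $\epsilon$, this gives $(\mathrm{D}_q)$ for $q=j,j+1,j+2$, and Lemma~\ref{lem:drift} applies.

\textit{2)}
The idea is to replace the energy by a regularized power of the angular momentum.
Let $L:=p\wedge v$ be the exterior product, so that $\|L\|^2=\|p\|^2\|v\|^2-(p^\top v)^2$.
Define
\begin{equation*}
Y:=\|L\|^2+\En^{5/2},\qquad Z:=Y^{1/3},\qquad\varrho:=N/Z,\qquad\theta:=\|L\|^2/Y\in[0,1].
\end{equation*}
Then $\En^{5/6}\le Z\lesssim\En$ and $\varrho\lesssim\En^{1/6}$.
Call a term \emph{negligible} if it is $O(\err)+o(1+\varrho^2)$.

\textit{Step 1: Increments of $Y$.}
We have
\begin{equation*}
\Delta L=p\wedge\delta v+v\wedge\delta v+\delta p\wedge v+\delta p\wedge\delta v=p\wedge\delta v+O(r^2\nu).
\end{equation*}
The linear map $p\wedge(\cdot)$ has $m-1$ singular values equal to $\|p\|$ and one equal to zero.
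Also $\|p\wedge f\|\lesssim\nu$.
Hence \eqref{eq:kick} gives
\begin{align*}
\E\Delta L&=(-\bar\beta+\bar\alpha-\alpha')L/N+O(\bs N^{1/4})=-\bar\gamma L/N+O(\bs N^{1/4}),\\
\E\|\Delta L\|^2&=(m-1)\sigma^2N^2+O(\bs\En^{3/2}),\\
\E(L\cdot\Delta L)^2&\le\|L\|^2\bigl(\sigma^2N^2+O(\bs\En^{3/2})\bigr).
\end{align*}
By \eqref{eq:dE} and \eqref{eq:path}, $\Delta(\En^{5/2})=O(r^C\En^2)$ and $\E\Delta(\En^{5/2})=O(\En^{3/2}(\chi+\bs^2))$.
Now use $\Delta Y=2L\cdot\Delta L+\|\Delta L\|^2+\Delta(\En^{5/2})=2L\cdot\Delta L+O(r^C\En^2)$ together with
\begin{equation*}
\frac{\|L\|N^{1/4}}{Z^2}\lesssim\En^{-1/6},\qquad\frac{\En^{3/2}}{Z^2}\le\En^{-1/6},\qquad\frac{\En^2}{Z^{5/2}}\le\En^{-1/12}.
\end{equation*}
Up to negligible terms, we obtain
\begin{equation}\label{eq:dY}
\frac{\E\Delta Y}{Z^2}=-\frac{2\bar\gamma\theta}{\varrho}+(m-1)\sigma^2\varrho^2,\qquad
\frac{\E(\Delta Y)^2}{Z^5}\le4\sigma^2\varrho^2.
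\end{equation}
Pathwise, $|\Delta Y|/Y\lesssim r^C(1+\varrho)Z^{-1/2}\lesssim r^C\En^{-1/4}$.
As for admissible functions, $Y_+/Y$ and $Y/Y_+$ are $O(r^C)$.
So $|\Delta Z|/Z$ obeys the same pathwise bounds, and
\begin{equation}\label{eq:dZ}
\Delta Z=\frac{\Delta Y}{3Z^2}-\frac{(\Delta Y)^2}{9Z^5}+O\bigl(r^C\En^{-1/4}(1+\varrho^2)\bigr).
\end{equation}

\textit{Step 2: Two correctors.}
Since $\omega N^3\ge\|L\|^2$, \eqref{eq:flight} and \eqref{eq:dg} give
\begin{equation}\label{eq:dg2}
\E\Delta g\ge\theta\varrho^{-3}(1+\|v\|/N)^{-3}-\bar\alpha-C\err.
\end{equation}
Let $h_2:=gN^{1/20}\En^{-1/10}$.
Along the flight, the derivative of $gN^{1/20}$ is $N_t^{1/20}(\omega_t+g_t^2/(20N_t))$, which lies between $c\chi$ and $CN^{1/20}\chi$.
The kick changes $gN^{1/20}$ by $O(r^2N^{1/20})$.
In addition, $|gN^{1/20}|\lesssim\En^{11/20}$ and $\Delta(\En^{-1/10})=O(r^C\En^{-3/5})$.
Therefore
\begin{equation}\label{eq:dh2}
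\E\Delta h_2\ge c\En^{-1/10}\chi-o(1),\qquad|\Delta h_2|\lesssim r^C(1+\chi).
\end{equation}

\textit{Step 3: The drift.}
Put $b_1:=2\max\{\bar\gamma,0\}/3$ and $b_2:=\sigma^2(m-3+2q/3)/3$.
By the hypothesis on $m$, we can fix $q<0$ so close to zero that $b_2>\bar\alpha b_1$.
Choose $b_3\in(\bar\alpha b_1,b_2)$, and let
\begin{equation*}
b:=b_3\bar\alpha^{-5/3},\qquad V:=Z+bg+h_2+\mathrm{const}\ge1.
\end{equation*}
Then $V/Z\to1$ and $\Delta V=\Delta Z+O(r^C(1+\chi))$.
Since $(1+\chi)/Z\lesssim\En^{-1/3}$, we get $|\Delta V|/V\lesssim r^C\En^{-1/4}$, so $V$ is admissible.
The same bounds show that the remainder in \eqref{eq:taylor} and the difference $\E(\Delta V)^2/V-\E(\Delta Y)^2/(9Z^5)$ are negligible.

Insert \eqref{eq:dY}--\eqref{eq:dh2} into \eqref{eq:taylor}.
The coefficient of $\varrho^2$ in the resulting lower bound is
\begin{equation*}
\sigma^2\Bigl(\frac{m-1}{3}-\frac49+\frac{2(q-1)}{9}\Bigr)=b_2.
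\end{equation*}
The part $\En^{-1/8}\chi$ of $\err$ is absorbed by $c\En^{-1/10}\chi$.
For large $\|\zeta\|$ we thus have, with some fixed $c_1>0$,
\begin{gather}
\Dr_qV\ge\Psi+c_1\En^{-1/10}\chi-o(1+\varrho^2)-CV^{-1/8}\bs^2,\label{eq:final}\\
\Psi:=b_2\varrho^2-\frac{b_1\theta}{\varrho}+b\Bigl(\frac{\theta}{\varrho^3(1+\|v\|/N)^3}-\bar\alpha\Bigr).\notag
\end{gather}

\textit{Step 4: Positivity.}
We show that $(\Psi+c_1\En^{-1/10}\chi)/(1+\varrho^2)$ has a positive lower limit as $\|\zeta\|\to\infty$.
Suppose that its upper limit is at most zero along some sequence.
Since $\|v\|/N\le1/\kappa$, we always have $\Psi\ge b_2\varrho^2-C$.
Hence $\varrho$ and $\En^{-1/10}\chi$ are bounded along the sequence.
From $\En=N(\bar\alpha+\chi/2)$ we get $N\gtrsim\En^{9/10}$, and so $Y=(N/\varrho)^3\gtrsim\En^{27/10}$.
Thus $\theta\to1$ and $\|v\|/N\to0$.

If $\varrho\to0$ along a subsequence, then $\Psi\to\infty$, which is a contradiction.
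Otherwise, pass to a subsequence with $\varrho\to\varrho_0>0$, and put $t:=\bar\alpha^{1/3}\varrho_0$.
Then
\begin{equation*}
\Psi\to(b_2-b_3)\varrho_0^2+\frac{b_3/\bar\alpha-b_1}{\varrho_0}+b_3\bar\alpha^{-2/3}(t^2-1)(1-t^{-3})>0,
\end{equation*}
again a contradiction.
Therefore \eqref{eq:final} gives $(\mathrm{D}_q)$ with $q<0$, and Lemma~\ref{lem:drift} yields divergence.

\textit{3)}
Here $m_M=\mu_M^2/(2\Theta)$.
Fix $t>0$ and take $M=\lfloor t\sqrt m\,e^{\Theta m}\rfloor$.
By \eqref{eq:mu},
\begin{equation*}
\limsup_{m\to\infty}\Bigl|m_M-m-\frac{\ln t}{\Theta}\Bigr|\le C,
\end{equation*}
where $C$ depends only on $\Theta$.
A large $t$ gives $m_M>m+6$, and a small $t$ gives $m_M<m-3$, for all large $m$.
Statements 1) and 2) and the monotonicity of $\mu_M$ complete the proof.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:warm}--\ref{cor:exp}}\label{app:cor}
Take $U=\mathrm{diag}(1,1/t_s)$.
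In these coordinates $B$ becomes $t_s^2[1/2\ \ 1]^\top$, and $W_2$ and $\Pi_2$ are divided by $t_s^2$.
Scaling $B$ or $\Sigma$ by a positive number multiplies $\alpha$, $\beta$, $\gamma$, and $\sigma$ by a common positive factor.
Scaling $\Gamma$ by a positive number does not change them.
We may therefore take $t_s=\sigma_v=1$, with the rescaled weights, and $\Gamma=\Sigma^{1/2}G$.

A unit input at time $\tau$ changes the state at time $t>\tau$ by $[t-\tau-\frac12\ \ 1]^\top$.
Summing the cost over $t$ gives
\begin{equation*}
G=\sum_{\tau=0}^{T-1}P(\tau)^\top[\varphi_1(\tau)\ \ \varphi_2(\tau)],\qquad
D=\sum_{j\ge0}\begin{bmatrix}\frac12-j\\1\end{bmatrix}P(0)R^j\Sigma^{1/2},
\end{equation*}
where, with $k:=T-1-\tau$,
\begin{equation}\label{eq:phi}
\varphi_1=\frac{W_1k^2}{2}+\Pi_1\Bigl(k+\frac12\Bigr),\qquad
\varphi_2=T\varphi_1-\frac{W_1k(k+1)(2k+1)}{12}+W_2k+\Pi_2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
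Here $\Gamma_i$ has the entries $\varphi_i(\tau)$.
The function $\varphi_1$ is positive and strictly decreasing in $\tau$.
With $\varphi_0:=\Pi_1+W_1k^2/(2k+1)$, the ratio $\phi:=\varphi_2/\varphi_1$ equals
\begin{equation*}
\phi=T-\frac{W_1k(k+1)}{6\varphi_0}+\frac{W_2k+\Pi_2}{(k+\frac12)\varphi_0}.
\end{equation*}
The last term decreases in $k$, since $\Pi_2\ge W_2$ and $\varphi_0$ increases.
The quotient $k(k+1)/\varphi_0$ vanishes at $k=0$.
For $k\ge1$ its reciprocal is $\Pi_1/(k(k+1))+W_1/(2k+3+1/k)$, which decreases.
Hence $\phi$ is strictly increasing in $\tau$.

The warm start gives $e=[1\ \cdots\ 1]^\top$.
Then $\alpha>0$, and
\begin{equation*}
\|\Gamma_1\|^3\beta=\sum_{\tau<\tau'}\varphi_1(\tau)\varphi_1(\tau')\bigl(\phi(\tau')-\phi(\tau)\bigr)\bigl(\varphi_1(\tau)-\varphi_1(\tau')\bigr)>0.
\end{equation*}
The cold start gives $e=[1\ 0\ \cdots\ 0]^\top$.
Then $\alpha>0$, and
\begin{equation*}
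\|\Gamma_1\|^3\beta=\varphi_1(0)\sum_\tau\varphi_1(\tau)^2\bigl(\phi(0)-\phi(\tau)\bigr)<0.
\end{equation*}
Both claims follow from 2) of Theorem~\ref{thm:stab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:basis}]
In this proof and the next, $O(\cdot)$ refers to $T\to\infty$.

\textit{Step 1: The vector $e$.}
The Laguerre recursion~\cite[Sec.~III-A]{Tahori} reads
\begin{equation*}
l_i(0)=\sqrt{1-a^2}\,(-a)^{i-1},\qquad
l_i(\tau+1)=a\,l_i(\tau)+(1-a^2)\sum_{i'<i}(-a)^{i-i'-1}l_{i'}(\tau).
\end{equation*}
By orthonormality and exponential decay, $\Sigma\to I$ and $R$ tends to a triangular matrix with diagonal $a$, both exponentially fast in $T$.
Hence $D$ also converges exponentially fast.
In the limit, $e^\top(I-R)=P(0)$, that is,
\begin{equation*}
(1-a)e_j=\sqrt{1-a^2}\,(-a)^{i_j-1}+(1-a^2)\sum_{j'<j}(-a)^{i_j-i_{j'}-1}e_{j'}.
\end{equation*}
Comparing consecutive equations gives $e_{j+1}=(-a)^{i_{j+1}-i_j-1}e_j$.
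Thus $e_j=c_a\psi_j$ with $c_a:=\sqrt{(1+a)/(1-a)}$, up to an exponentially small error.

\textit{Step 2: The matrix $\Gamma$.}
Let $\mathbf{n}_0:=\sum_{\tau\ge0}P(\tau)^\top$ and $\mathbf{n}_1:=\sum_{\tau\ge0}\tau P(\tau)^\top$.
Evaluate \eqref{eq:lag} and its derivative at $t=1$.
The $j$-th entries of these vectors are $c_a$ and $c_a(a+(i_j-1)(1+a))/(1-a)$, respectively.
So the component $\mathbf{n}_1^\perp$ of $\mathbf{n}_1$ orthogonal to $\mathbf{n}_0$ is a positive multiple of $(i_j-\bar\imath)_j$, which is nonzero since $d\ge2$.

By \eqref{eq:phi}, $\varphi_1$ and $\varphi_2-T\varphi_1$ are fixed polynomials in $k$ with leading terms $W_1k^2/2$ and $-W_1k^3/6$.
Expand them in $\tau$ and divide $\Gamma$ by $\varphi_1(0)$.
This gives
\begin{equation}\label{eq:Gexp}
\Gamma_1=\mathbf{n}_0-\frac2T\mathbf{n}_1+O(T^{-2}),\qquad
\Gamma_2-T\Gamma_1=-c_T\Bigl(\mathbf{n}_0-\frac3T\mathbf{n}_1+O(T^{-2})\Bigr),
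\end{equation}
with a scalar $c_T=T/3+O(1)$.
Therefore
\begin{equation}\label{eq:G2}
\Gamma_2=(T-c_T)\Gamma_1+\tfrac13\mathbf{n}_1+O(T^{-1}),\qquad\Gamma_2^\perp=\tfrac13\mathbf{n}_1^\perp+O(T^{-1}).
\end{equation}

\textit{Step 3: Signs.}
The indices $\alpha$ and $\beta$ converge to positive multiples of $S_0$ and $S_1$, respectively.
Theorem~\ref{thm:stab} then gives 1).
For consecutive orders, $e=(-a)^{i_1-1}\mathbf{n}_0$ up to an exponentially small error.
Since $\Gamma_1^\top\Gamma_2^\perp=0$, \eqref{eq:Gexp} and \eqref{eq:G2} give
\begin{equation*}
\mathbf{n}_0^\top\Gamma_2^\perp=\frac{2}{3T}\|\mathbf{n}_1^\perp\|^2+O(T^{-2}).
\end{equation*}
For large $T$, both $\alpha$ and $\beta$ thus have the sign $(-1)^{i_1-1}$, which gives 2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
\textit{1)}
The columns of $D$ are $[\frac12-\tau\ \ 1]^\top$, so $\sigma^2=T$ and $\|\Gamma_1\|\gamma=\sum_\tau\varphi_3(\tau)$, where
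\begin{equation*}
\varphi_3:=\varphi_2-\Bigl(\tau+\frac12\Bigr)\varphi_1=\frac{W_1k(4k^2-1)}{12}+\Pi_1\Bigl(k+\frac12\Bigr)^2+W_2k+\Pi_2>0.
\end{equation*}
Hence $\gamma>0$, and
\begin{equation}\label{eq:Thetaconv}
\Theta=\frac{T\sum_\tau\varphi_1^2}{4\,(\sum_\tau\varphi_1)(\sum_\tau\varphi_3)}
\sim\frac{T\cdot T^5/20}{4\,(T^3/6)(T^4/12)}=\frac{9}{10T}.
\end{equation}

\textit{2)}
The previous proof gives $\alpha\to c_aS_0/\sqrt d>0$ and $\sigma^2\to c_a^2\sum_j\psi_j^2$.
Since $D$ is bounded, \eqref{eq:G2} gives $\gamma=2T\alpha/3+O(1)$.
The stated limit follows.
The lower bound is the Cauchy--Schwarz inequality.
Equality requires all $\psi_j$ to be equal, which means that the orders are consecutive.
In that case $S_0>0$ holds exactly when $i_1$ is odd.
\end{proof}

\end{document}
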